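# Half fractions of Hadamard matrices can identify linearly many active factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A half fraction of a Hadamard matrix is a supersaturated design (SSD) with $n$ runs and $2n-2$ factors. We ask how many active factors it can identify, and whether it matters which half is run. When $n$ is a large Hadamard order, one random row permutation yields, with high probability, a half fraction in which every set of $\delta n$ columns is nearly orthogonal, for a small constant $\delta>0$. In such a design the global SCAD estimator equals the oracle estimator with probability tending to one, for up to $cn$ active factors. This assumes sub-Gaussian errors, a suitable tuning parameter, and effects above a multiple of $\sigma\sqrt{(\log n)/n}$. We also construct Hadamard matrices in which one half has this oracle property while the other cannot identify two active factors, although both halves have the same absolute correlations.

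*Keywords:* Hadamard matrix; Identifiability; Oracle property; Restricted isometry; SCAD

## 1. Introduction

A screening experiment with more factors than runs is informative only when few factors are active, so the experimenter needs to know how many active factors the design can tolerate. A standard SSD is the half fraction of Lin (1993), which keeps the rows of a Hadamard matrix having a given sign in one column. It is optimal under the $E(s^2)$ criterion (Nguyen, 1996). Nevertheless, different half fractions of one experiment can point to different factors (Abraham et al., 1999).

Li and Lin (2002) analyzed half fractions by least squares with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). With the number of factors fixed, they proved that some local minimizer has the oracle property, even for a singular design. Their only rank condition concerns the active columns. Hence, if two sparse vectors give the same mean response, their theorem can apply to both, and the data cannot choose between the two minimizers. This raises two questions about the designs in their examples. For how many active factors can a half fraction single out the oracle estimator? Must the answer be similar for the two halves?

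Earlier work gives partial answers to the first question. Deng et al. (1999) proposed ranking SSDs by the number of columns that are always independent. Bounds based on the largest correlation (Chen and Lin, 1998) cannot certify more than order $\sqrt n$ such columns in a half fraction. If half of the rows are chosen at random, rather than by a branching column, order $n/(\log n)^C$ is available (Rudelson and Vershynin, 2008; Guédon et al., 2008; Haviv and Regev, 2017). For Sylvester matrices a logarithmic loss occurs for every choice of half of the rows, by an example of Bourgain discussed in Guédon et al. (2008). Designs with independent random signs reach order $n$, but they are neither balanced nor $E(s^2)$-optimal.

We show that half fractions can reach order $n$, which is the best possible order. To our knowledge, this is the first restricted isometry bound of linear order for these designs. The designs are those of Tang and Wu (1997), with the row permutation chosen at random. We also show that the answer to the second question is no.

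The main proof combines Maurey's sampling method, as used by Rudelson and Vershynin (2008), with Talagrand's (1995) use of uniform convexity in chaining, in the interpolation form of van Handel (2018). These tools place the $k$ largest entries of a sparse combination of Hadamard columns, up to a small error, in one of $\exp\{\eta k\log(en/k)\}$ sets, with $\eta$ small. A random permutation separates two such families for all relevant $k$ at once, and this removes the logarithm.

Section 2 states the results and Section 3 gives two examples. The proofs are in Section 4, followed by concluding remarks in Section 5.

## 2. Screening active effects in a half fraction

### 2.1. Preliminary

Consider the model $\mathbf y=X\beta_0+\varepsilon$ with $n$ runs and $d$ factors. Let $S$ be the support of $\beta_0$ and $s=|S|$. The oracle estimator $\hat\beta^{o}$ is the least squares fit on $S$. The penalized criterion is

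$$Q(\beta)=\frac1{2n}\|\mathbf y-X\beta\|^2+\sum_{j=1}^d p_\lambda(|\beta_j|),\tag{2.1}$$

where $p_\lambda(0)=0$, $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ and $a=3.7$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is a vector of ones, and $J=\mathbf 1\mathbf 1^{\mathrm T}$.

Take a Hadamard matrix of order $2n$ with first column $\mathbf 1$, and choose another column as the *branching column*. Split the rows by their sign in that column, and delete these two columns. This gives the half fractions $X_+$ and $X_-$, each with $n$ rows and $d=2n-2$ columns. Orthogonality of the rows and columns gives

$$X_\pm^{\mathrm T}\mathbf 1=0,\quad X_+^{\mathrm T}X_++X_-^{\mathrm T}X_-=2nI,\quad X_\pm X_\pm^{\mathrm T}=2nI-2J,\quad X_+X_-^{\mathrm T}=0.\tag{2.2}$$

For either half, $V=X^{\mathrm T}X/n$ therefore satisfies $V^2=2V$, so it has norm 2 and rank $n-1$. Each correlation in one half is the negative of the corresponding correlation in the other.

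Write $V_T$ for the principal submatrix of $V$ on a set $T$. We use the following condition, where $\delta>0$ does not depend on $n$:

(C) The smallest eigenvalue of $V_T$ is at least $1/2$ whenever $|T|\le\delta n$.

### 2.2. Asymptotic properties

Let $A=[\mathbf 1,A_0]$ and $B=[\mathbf 1,B_0]$ be Hadamard matrices of order $n$, and let $\Pi$ be a permutation matrix. The Hadamard matrix

$$\begin{pmatrix}A&\Pi B\\ A&-\Pi B\end{pmatrix},\quad\text{branched on column } n+1,\text{ has halves}\quad X_\pm=[A_0,\ \pm\Pi B_0].\tag{2.3}$$

**Theorem 1.** *For every $\tau>0$ there is $\delta>0$ with the following property. Let $A$ and $B$ be any Hadamard matrices of order $n$, and let $\Pi$ be uniformly random. With probability tending to one as $n\to\infty$, uniformly in $A$ and $B$,*

(a) *every submatrix of $n^{-1}A^{\mathrm T}(\Pi-J/n)B$ with at most $\delta n$ rows and at most $\delta n$ columns has norm at most $\tau$;*

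(b) *if $A$ and $B$ have first column $\mathbf 1$, then in both halves in (2.3) the eigenvalues of $V_T$ lie in $[1-\tau,1+\tau]$ whenever $|T|\le\delta n$.*

Taking $\tau=1/2$ gives (C). Applying part (a) to each pair of blocks gives the same conclusion for $[\Pi_1A_0,\dots,\Pi_qA_0]$, with independent permutations, fixed $q$, and $\delta$ depending also on $q$.

Sparse eigenvalue conditions are known to yield global oracle properties (Zhang and Zhang, 2012). The version needed here is as follows, and we include its short proof.

**Theorem 2.** *For every $\delta>0$ there is $c>0$ with the following property. Let $X$ be a half fraction satisfying* (C). *Suppose that the errors are independent with $E\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ for all $t$, where $\sigma>0$, and that*

$$s\le cn,\qquad \lambda\ge4\sigma\sqrt{(\log n)/n},\qquad \min_{j\in S}|\beta_{0j}|\ge(a+1)\lambda .$$

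*Then, with probability tending to one,*

(a) (Global oracle property) *$\hat\beta^o$ is the unique global minimizer of $Q$;*

(b) (Initial model) *for every $T\supseteq S$ with $|T|\le\delta n$, the restriction of $Q$ to vectors supported on $T$ is strictly convex, with minimizer $\hat\beta^o$.*

Part (b) covers data-dependent sets $T$, such as a stepwise model that is small enough and contains the active factors.

The order of $s$ cannot be improved. Any $n$ columns of a half fraction are dependent, so there are always two distinct vectors, each with at most $n/2$ nonzero entries, that give the same mean response.

### 2.3. Choice of the half

By (2.2), every criterion based on absolute correlations gives the two halves the same score. In particular, a single active factor is always identifiable in one half if and only if it is in the other. This agreement ends at two active factors.

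**Theorem 3.** *There is $\delta>0$ such that, for every sufficiently large Hadamard order $m$, some Hadamard matrix of order $2n=12m$ has a branching column for which*

(a) *$X_+$ satisfies* (C);

(b) *$X_-$ has four columns, with pairwise correlations $-1/3$, that sum to zero.*

Thus Theorem 2 applies to $X_+$. In $X_-$, the effects $(b,b,0,0)$ and $(0,0,-b,-b)$ on these four columns give the same distribution of $\mathbf y$, however large $b$ is. No method can select the correct model with probability above $1/2$ in both cases. Both models satisfy the rank condition of Li and Lin (2002).

## 3. Examples

**Example 1** (Twelve runs). Consider a half fraction of a Hadamard matrix of order 12. Its ten columns are balanced and have length six, so their correlations lie in $\{\pm1/3,\pm1\}$. Since $(V-I)^2=I$, the nine squared correlations in each row sum to one. All correlations are therefore $\pm1/3$. Up to sign there are exactly ten balanced columns of length six, so each occurs in the design.

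Label the six runs of $X_-$ by the two-element subsets of $\{1,2,3,4\}$. For $t=1,\dots,4$, take the column that equals $+1$ exactly on the subsets containing $t$. These four columns sum to zero and have correlations $-1/3$. After changing column signs in the Hadamard matrix, they are columns of $X_-$. The same four factors have correlations $+1/3$ in $X_+$, where their smallest eigenvalue is $2/3$.

**Example 2** (Sylvester matrices). Let $A=B$ be a Sylvester matrix. With $\Pi=I$, every factor in (2.3) is fully aliased with another. With a random $\Pi$, both halves satisfy (C) with high probability, and multiplication by either still takes $O(n\log n)$ operations.

There is also a geometric consequence. By (2.2), the row space of each half is the null space of the other. For a null vector $u$, let $T$ index its $\lfloor\delta n\rfloor$ largest entries in absolute value. Condition (C) and $\|V\|=2$ give $\|u_T\|\le2\|u_{T^c}\|$, and hence

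$$\|u\|\le 3\|u\|_1/\sqrt{\lfloor\delta n\rfloor}.$$

So $\mathbb R^{2n-2}$ splits into two orthogonal subspaces of equal dimension, each spanned by $\pm1$ vectors, on which the normalized $\ell_1$ and $\ell_2$ norms are equivalent up to an absolute constant. This is a splitting of the kind introduced by Kashin (1977). For a prescribed bounded orthogonal system, Guédon et al. (2008) obtain such splittings with logarithmic factors.

## 4. Proofs

Theorem 1 rests on three lemmas. Below, $C$ denotes an absolute constant that may change between occurrences. Fix a Hadamard matrix $A$ of order $n$, and write $\hat v=Av/\sqrt n$, so that $\|\hat v\|=\|v\|$.

Let $x_1^*\ge\dots\ge x_n^*$ be the ordered absolute entries of $x\in\mathbb R^n$. For $1\le k\le n$ put

$$N_k(x)=\Big(k\sum_{j\le k}(x_j^*)^4\Big)^{1/4},\qquad \ell(k)=k\log(en/k).$$

Then $N_k$ is a norm. It dominates $\sqrt k\,x_k^*$ and the Euclidean norm of any $k$ entries, and $N_{16k}\ge2N_k$. The function $\ell$ is increasing on $[1,n]$ and is at least $\log n$.

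Set $k_i=16^i$. Summing over indices with $k_i\le n$, we have

$$\sum_{j\le i}\ell(k_j)\le2\ell(k_i),\qquad \sum_i k_i(x^*_{k_i})^2\le2\|x\|^2.\tag{4.1}$$

The first bound follows from $\sum_{r\ge0}16^{-r}(1+r\log16)<2$. For the second, note that for $i\ge1$ there are $15k_i/16$ entries with ranks in $(k_{i-1},k_i]$, each at least $x^*_{k_i}$.

**Lemma 1.** *Let $0<\theta,\alpha\le1$ and $D_\theta=\{v:\|v\|\le1,\ \|v\|_1\le\theta\sqrt n\}$. In the norm $v\mapsto N_k(\hat v)$, the set $D_\theta$ has an $\alpha$-net with at most $4(3/\theta)^{2M}$ points, where $M=\lceil C\theta^2\ell(k)/\alpha^2\rceil$.*

**Proof.** Let $\mu$ be the uniform distribution on $\Omega=\{\pm1\}\times\{1,\dots,n\}$. For $v\in D_\theta$ define a probability distribution on $\Omega$ by

$$\nu_v(\omega,j)=\frac{(\omega v_j)_+}{\theta\sqrt n}+\frac1{2n}\Big(1-\frac{\|v\|_1}{\theta\sqrt n}\Big).$$

Its density with respect to $\mu$ has $L^2(\mu)$ norm at most $\sqrt2/\theta+1\le3/\theta$.

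Associate with $(\omega,j)$ the $j$th column of $A$ multiplied by $\theta\omega$. Let $Y$ be the function on $\Omega^M$ that averages the $M$ associated vectors. This function does not depend on $v$. Under $\nu_v^M$ its mean is $\hat v$. By Hoeffding's inequality, each entry of $\xi=Y-\hat v$ satisfies $P(|\xi_j|>x)\le2\exp\{-Mx^2/(2\theta^2)\}$. Taking $x=2\theta\sqrt{\log(en/k)/M}$ and integrating the tail,

$$E\sum_{j\le k}(\xi_j^*)^4\le kx^4+\sum_{j=1}^nE(\xi_j^4-x^4)_+\le Ck\theta^4M^{-2}\log^2(en/k).$$

Thus $EN_k(\xi)\le C\theta\sqrt{\ell(k)/M}\le\alpha/4$, if the constant in $M$ is large enough.

The set $E_v=\{N_k(Y-\hat v)\le\alpha/2\}$ therefore has $\nu_v^M(E_v)\ge1/2$. The Cauchy–Schwarz inequality gives $\mu^M(E_v)\ge\frac14(\theta/3)^{2M}$. Points at distance greater than $\alpha$ have disjoint sets $E_v$. A maximal collection of such points is the required net. □

The next lemma gives nets whose errors are square summable over all scales.

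**Lemma 2.** *For every $\eta\in(0,1)$ there is $\theta>0$ such that the following holds for all large $n$, uniformly in $A$. There are sets $G_i\subset\mathbb R^n$, defined for $k_i\le n$, with $\log|G_i|\le\eta\ell(k_i)$. For every unit vector $v$ with at most $\theta^6n$ nonzero entries, there are $z_i\in G_i$ with*

$$\sum_iN_{k_i}(\hat v-\hat z_i)^2\le\eta .$$

**Proof.** Put $t=14/\sqrt\eta$ and $\alpha=1/(16t)$. We choose $\theta\in(0,1)$ at the end. Define

$$\Phi(v)=\|v\|^2+\theta^{-2}n^{-1/3}\|v\|_{3/2}^2 .$$

By Hölder's inequality, $\{\Phi\le1\}\subseteq D_\theta$, and the vectors in the lemma satisfy $\Phi(v)\le2$.

For $1<p\le2$, Ball et al. (1994) prove that $\frac12(\|x+y\|_p^2+\|x-y\|_p^2)\ge\|x\|_p^2+(p-1)\|y\|_p^2$. Hence

$$\Phi\Big(\frac{g+h}2\Big)+\frac18\Phi(g-h)\le\frac{\Phi(g)+\Phi(h)}2 .$$

If $\Psi-\Phi$ is convex and $h$ minimizes $\Psi$, comparison with the midpoint gives

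$$\Phi(g-h)\le4\{\Psi(g)-\Psi(h)\}.\tag{4.2}$$

Write $|v|_i=N_{k_i}(\hat v)$, and set $|v|_{-1}=|v|_{-2}=0$. Then $|v|_i\ge2|v|_{i-1}$. Let $g_i(v)$ be the unique minimizer in

$$F_i(v)=\min_g\{\Phi(g)+t^2|v-g|_i^2\}.$$

Fix $v$ with $\Phi(v)\le2$. The numbers $F_i=F_i(v)$ satisfy $0=F_{-2}=F_{-1}\le F_0\le F_1\le\dots\le2$. So $\Delta_i=(F_i-F_{i-2})^{1/2}$ satisfies $\sum_i\Delta_i^2\le4$. Using $g_i(v)$ as a candidate for $F_{i-1}$ gives $F_{i-1}\le F_i-\frac34t^2|v-g_i(v)|_i^2$, and therefore

$$|v-g_i(v)|_i\le2\Delta_i/t.\tag{4.3}$$

Next we locate $g_i(v)$ from an approximation to $v$ at the previous scale. Suppose that $|v-z|_{i-1}=r$. Put $\Psi(g)=\Phi(g)+t^2|z-g|_{i-1}^2$, whose minimizer is $h=g_{i-1}(z)$. Then

$$\Psi(g_i(v))\le\Phi(g_i(v))+2t^2|v-g_i(v)|_{i-1}^2+2t^2r^2\le F_i+2t^2r^2,$$

$$\Psi(h)\ge\Phi(h)+\tfrac12t^2|v-h|_{i-1}^2-t^2r^2\ge F_{i-2}-t^2r^2 .$$

By (4.2),

$$\Phi\big(g_i(v)-g_{i-1}(z)\big)^{1/2}\le2\Delta_i+4tr.\tag{4.4}$$

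Let $\mathcal N_i$ be the net of Lemma 1 for $k=k_i$. Let $\mathcal R$ be the set of integer powers of 2 in $[1/n,n]$. Define $G_{-1}=\{0\}$ and

$$G_i=\{g_{i-1}(z)+\rho y:\ z\in G_{i-1},\ \rho\in\mathcal R,\ y\in\mathcal N_i\}.$$

These sets do not depend on $v$.

We choose $z_i\in G_i$ recursively, starting from $z_{-1}=0$ and writing $r_i=|v-z_i|_i$. Assume that $tr_{i-1}\le12$, which holds for $i=0$. Let $b$ be the left side of (4.4) with $z=z_{i-1}$. Then $b\le51$, so for large $n$ there is $\rho\in\mathcal R$ with $b\le\rho\le2b+2/n$.

The vector $\{g_i(v)-g_{i-1}(z_{i-1})\}/\rho$ lies in $D_\theta$. Choose $y\in\mathcal N_i$ within distance $\alpha$ of it, and put $z_i=g_{i-1}(z_{i-1})+\rho y$. By (4.3) and (4.4),

$$r_i\le\frac{2\Delta_i}t+\alpha\rho\le\frac{r_{i-1}}2+\frac{3\Delta_i+1/n}t .$$

Since $\Delta_i\le\sqrt2$, this preserves $tr_i\le12$. Taking $\ell_2$ norms over $i$ gives $(\sum_ir_i^2)^{1/2}\le2(6+1)/t=\sqrt\eta$.

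Finally, Lemma 1 gives

$$\log|G_i|\le\sum_{j\le i}\Big\{\log(4|\mathcal R|)+2\log(3/\theta)+C\theta^2\alpha^{-2}\log(3/\theta)\,\ell(k_j)\Big\}.$$

Choose $\theta$ so that the coefficient of $\ell(k_j)$ is at most $\eta/4$. For large $n$, the other two terms total at most $(\eta/4)\log n\le(\eta/4)\ell(k_j)$. The bound on $|G_i|$ now follows from (4.1). □

For $w\in\mathbb R^n$, rank the coordinates by decreasing absolute value, breaking ties by index. Let $R_0(w)$ contain the coordinate of rank one. For $i\ge1$, let $R_i(w)$ contain those with ranks in $(k_{i-1},k_i]$.

**Lemma 3.** *Let $\eta=16^{-D}$ for an integer $D\ge1$, and let $\theta$ and $n$ be as in Lemma 2. For each $i$ with $2k_i/\eta\le n$, there is a family $\mathcal K_i$ of at most $\exp\{\eta\ell(k_i)\}$ coordinate sets, each of size at most $2k_i/\eta$, with the following property. If $w=\hat v$ for a vector $v$ as in Lemma 2, there are $K_i\in\mathcal K_i$ such that*

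$$\sum_i\|w_{R_i(w)\setminus K_i}\|^2\le16\eta .$$

**Proof.** For $z\in G_i$, take the set of the $k_{i+D}+k_i$ coordinates where $|\hat z_j|$ is largest. These sets form $\mathcal K_i$.

Given $v$, let $K_i$ be the set associated with the point $z_i$ of Lemma 2. Put $x=w-\hat z_i$ and $r_i=N_{k_i}(x)$. Outside $K_i$, the entries of $\hat z_i$ are bounded in absolute value by $w^*_{k_{i+D}}+x^*_{k_i}$. Since $|R_i(w)|\le k_i$,

$$\|w_{R_i(w)\setminus K_i}\|\le r_i+\sqrt{k_i}\,(w^*_{k_{i+D}}+x^*_{k_i})\le2r_i+\sqrt{\eta k_{i+D}}\;w^*_{k_{i+D}} .$$

By Lemma 2 and (4.1), the $\ell_2$ norm of the right side over $i$ is at most $2\sqrt\eta+\sqrt{2\eta}\le4\sqrt\eta$. □

**Proof of Theorem 1.** Fix $\eta=16^{-D}$ and put $\kappa=\eta^8$. Let $L$ be the largest integer with $k_L\le\kappa n$. Lemma 3, applied to $A$ and to $B$, gives families $\mathcal K_i$ and $\mathcal K_i'$ for all $i\le L+D$. Write $(\Pi x)_j=x_{\pi(j)}$.

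We first show that the permutation separates the two families. Let $i,l\le L+D$, $K\in\mathcal K_i$, $K'\in\mathcal K'_l$ and $k=\max(k_i,k_l)$. For an integer $u\ge1$,

$$P\{|K\cap\pi^{-1}K'|\ge u\}\le\binom{|K|}{u}\Big(\frac{|K'|}n\Big)^u\le\Big(\frac{e|K||K'|}{un}\Big)^u .$$

Take $u=\lceil8\eta k\rceil$. Since $k/n\le\eta^7$, the base is at most $ek/(2\eta^3n)\le\{k/(en)\}^{1/2}$. The probability is therefore at most $\exp\{-4\eta\ell(k)\}$. For each $(i,l)$ there are at most $\exp\{2\eta\ell(k)\}$ pairs of sets. Hence, except with probability at most $(L+D+1)^2n^{-2\eta}$, all of these pairs satisfy

$$|K\cap\pi^{-1}K'|\le8\eta\max(k_i,k_l).\tag{4.5}$$

Now let $\delta\le\theta^6$. For each support of size $\lfloor\delta n\rfloor$, take a $1/4$-net of its unit sphere with at most $9^{\delta n}$ points. The union $\mathcal V$ of these nets has at most $(9e/\delta)^{\delta n}$ points. For $v,v'\in\mathcal V$ put $w=Av/\sqrt n$ and $w'=Bv'/\sqrt n$. We must bound

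$$n^{-1}v^{\mathrm T}A^{\mathrm T}(\Pi-J/n)Bv'=\sum_jw_jw'_{\pi(j)}-n^{-1}(\mathbf 1^{\mathrm T}w)(\mathbf 1^{\mathrm T}w').\tag{4.6}$$

Say that $j$ has type $(i,l)$ if $j\in R_i(w)$ and $\pi(j)\in R_l(w')$. Let $K_i$ and $K'_l$ be the sets that Lemma 3 assigns to $w$ and $w'$.

Put $m_i=\sqrt{k_i}\max_{j\in R_i(w)}|w_j|$, and define $m'_l$ in the same way from $w'$. For $i\ge1$ we have $m_i^2\le16k_{i-1}(w^*_{k_{i-1}})^2$. Thus (4.1) gives $\sum_im_i^2\le33$, and likewise $\sum_l(m'_l)^2\le33$. A term of type $(i,l)$ has absolute value at most $m_im'_l/\sqrt{k_ik_l}$. We divide the sum in (4.6) into four groups.

(i) *Terms with $\min(i,l)\le L$ and $|i-l|>D$.* There are at most $\min(k_i,k_l)$ terms of each type. Applying the Cauchy–Schwarz inequality for each value of $i-l$, their absolute values total at most

$$\sum_{|i-l|>D}4^{-|i-l|}m_im'_l\le C4^{-D}=C\sqrt\eta .$$

(ii) *Terms with $\min(i,l)\le L$ and $|i-l|\le D$, for which $j\notin K_i$ or $\pi(j)\notin K'_l$.* Here $i,l\le L+D$. Lemma 3 and the Cauchy–Schwarz inequality bound the total by $8\sqrt\eta$.

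(iii) *The remaining terms with $\min(i,l)\le L$.* By (4.5), their absolute values total at most

$$\sum_{|i-l|\le D}8\eta\,4^{|i-l|}m_im'_l\le C\eta4^D=C\sqrt\eta .$$

(iv) *Terms with $i,l>L$.* Their sum is $Z=\sum_jy_jy'_{\pi(j)}$, where $y$ and $y'$ are obtained from $w$ and $w'$ by setting the $k_L$ largest entries to zero. We have $EZ=n^{-1}(\mathbf 1^{\mathrm T}y)(\mathbf 1^{\mathrm T}y')$. Since $|\mathbf 1^{\mathrm T}(w-y)|\le\sqrt{\kappa n}$, and similarly for $w'$, this mean is within $2\sqrt\kappa$ of $n^{-1}(\mathbf 1^{\mathrm T}w)(\mathbf 1^{\mathrm T}w')$.

The entries of $y$ and $y'$ are bounded by $k_L^{-1/2}\le4/\sqrt{\kappa n}$. A transposition therefore changes $Z$ by at most $64/(\kappa n)$. Revealing $\pi(1),\pi(2),\dots$ in turn and applying Azuma's inequality,

$$P\{|Z-EZ|>\sqrt\eta\}\le2\exp(-\eta\kappa^2n/8192).$$

Choose $\delta$ so small that $2\delta\log(9e/\delta)<\eta\kappa^2/8192$. With probability tending to one, $|Z-EZ|\le\sqrt\eta$ for all $v,v'\in\mathcal V$.

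Combining the four groups, (4.6) is at most $C\sqrt\eta$ in absolute value for all $v,v'\in\mathcal V$. The norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets. Taking $D$ large proves (a).

For (b), $JB_0=0$, and $V$ has identity diagonal blocks and off-diagonal block $\pm A_0^{\mathrm T}\Pi B_0/n$. Part (a) gives $\|V_T-I\|\le\tau$. □

**Proof of Theorem 2.** Take $c\le\delta/10$, to be reduced below. Let $g=X^{\mathrm T}(\mathbf y-X\hat\beta^o)/n$, so that $g_S=0$. Each $g_j$ is sub-Gaussian with variance proxy $\sigma^2/n$. By (C), each $\hat\beta_j^o-\beta_{0j}$ is sub-Gaussian with variance proxy $2\sigma^2/n$. A union bound and Markov's inequality show that, with probability tending to one,

$$\|g\|_\infty\le\lambda/2,\qquad \min_{j\in S}|\hat\beta^o_j|\ge a\lambda,\qquad \|\varepsilon\|^2/(2n)\le cn\lambda^2 .$$

On this event, suppose that $Q(\beta)\le Q(\hat\beta^o)$. Put $x=\beta-\hat\beta^o$ and $U=S\cup\{j:|\beta_j|>\lambda\}$. The maximum of the penalty is $\bar p=(a+1)\lambda^2/2$, and $p_\lambda(\lambda)=\lambda^2$. Hence $|U|\le s+Q(\hat\beta^o)/\lambda^2\le5cn$. Expanding $Q$ gives

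$$\tfrac12x^{\mathrm T}Vx\le\sum_{j\notin S}\{g_jx_j-p_\lambda(|x_j|)\}+\sum_{j\in S}\{\bar p-p_\lambda(|\beta_j|)\}.$$

A term with $j\notin U$ is at most $-\lambda|x_j|/2$. A term with $j\in U$ is at most both $\lambda|x_j|$ and $x_j^2/\{2(a-1)\}$. This follows by integrating $0\le p'_\lambda\le\lambda$ and

$$\lambda-t/(a-1)\le p_\lambda'(t)\le(a\lambda-t)_+/(a-1).$$

Consequently,

$$\|x_{U^c}\|_1\le2\|x_U\|_1,\qquad x^{\mathrm T}Vx\le\|x_U\|^2/(a-1).\tag{4.7}$$

Let $T$ consist of $U$ and the $\lfloor\delta n/2\rfloor$ largest remaining coordinates of $x$. For large $n$,

$$\|x_{T^c}\|\le\|x_{U^c}\|_1/\sqrt{\delta n/3}\le2\sqrt{15c/\delta}\,\|x_U\| .$$

By (C) and $\|V\|=2$, for $c$ small enough,

$$(x^{\mathrm T}Vx)^{1/2}\ge\|x_T\|/\sqrt2-\sqrt2\,\|x_{T^c}\|\ge\tfrac23\|x_U\| .$$

Since $4/9>1/(a-1)$, (4.7) forces $x_U=0$, and then $x=0$. This proves (a).

The function $p_\lambda(|t|)+t^2/\{2(a-1)\}$ is convex, and $1/2>1/(a-1)$. So (b) follows from (C) and (a). □

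**Proof of Theorem 3.** Let $P$ be a Hadamard matrix of order 12, with columns $p_1=\mathbf 1,p_2,\dots,p_{12}$, branched on $p_2$. By Example 1, we may assume that $p_3,\dots,p_6$ sum to zero on the minus half, with correlations $-1/3$ there and $+1/3$ on the plus half.

Let $B$ be a Hadamard matrix of order $m$ with first column $\mathbf 1$. If its rows are multiplied by independent random signs, each column sum has fourth moment at most $3m^2$. So some choice of signs gives a Hadamard matrix $\tilde B$ with $\|\tilde B^{\mathrm T}\mathbf 1/m\|_4^4\le3/m$.

Take independent uniform permutation matrices $\Pi_1,\dots,\Pi_{12}$. Put $B_i=\Pi_iB$ for $i\le6$ and $B_i=\Pi_i\tilde B$ for $i\ge7$. The generalized Kronecker product (see Diţă, 2004)

$$H=[\,p_1\otimes B_1,\ \dots,\ p_{12}\otimes B_{12}\,]$$

has entries $\pm1$ and orthogonal columns. Its first column is $\mathbf 1$, and we branch on the column $p_2\otimes\mathbf 1$. The columns $p_i\otimes\mathbf 1$, $3\le i\le6$, prove (b).

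For (a), let $\rho_{il}\in[-1,1]$ be the inner product of $p_i$ and $p_l$ on the plus half, divided by six. Before the first and the branching columns are deleted, the normalized Gram matrix of the plus half of $H$ has identity diagonal blocks. Its off-diagonal blocks are

$$\rho_{il}B_i^{\mathrm T}B_l/m=\rho_{il}B_i^{\mathrm T}(I-J/m)B_l/m+\rho_{il}\,b_ib_l^{\mathrm T},\qquad b_i=B_i^{\mathrm T}\mathbf 1/m.\tag{4.8}$$

Each $\Pi_i^{\mathrm T}\Pi_l$ is uniform, so Theorem 1(a) applies to the first term. Given $\tau$, for small $\delta_0$ and large $m$ we may fix the permutations so that all of these terms have norm at most $\tau$ on any $\delta_0m$ rows and columns.

Each $b_i$ is a unit vector. For $i\ge7$, any $\delta_0m$ of its entries have norm at most $(3\delta_0)^{1/4}$. For $i\le6$, it is the first coordinate vector. After the two columns are deleted, the second terms in (4.8) with $i,l\le6$ therefore contribute only the correlations $1/3$ among the four columns in (b). Together with the identity, these form a matrix with smallest eigenvalue $2/3$.

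It follows that for $|T|\le\delta_0m$ the smallest eigenvalue of $V_T$ is at least

$$2/3-12\{\tau+(3\delta_0)^{1/4}\}.$$

This is at least $1/2$ when $\tau$ and $\delta_0$ are small. Hence (C) holds with $\delta=\delta_0/6$. □

## 5. Conclusion

Suitable half fractions identify a number of active factors proportional to the run size. Under the conditions of Theorem 2, the oracle estimator is then the global minimizer of the SCAD criterion. Absolute correlations do not determine whether a half fraction has this property, since one half of a Hadamard matrix may have it while the other fails with two active factors.

The results are asymptotic, the constructions are random, and the constants obtained are very small. They give no guarantee for the 14-run design used by Li and Lin (2002), and they do not address stepwise selection or tuning by generalized cross-validation. An explicit permutation satisfying Theorem 1, and the best value of $\delta$, remain to be found.

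## References

Abraham, B., Chipman, H., Vijayan, K., 1999. Some risks in the construction and analysis of supersaturated designs. Technometrics 41, 135–141.

Ball, K., Carlen, E.A., Lieb, E.H., 1994. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. 115, 463–482.

Chen, J., Lin, D.K.J., 1998. On the identifiability of a supersaturated design. J. Statist. Plann. Inference 72, 99–107.

Deng, L.Y., Lin, D.K.J., Wang, J., 1999. A resolution rank criterion for supersaturated designs. Statist. Sinica 9, 605–610.

Diţă, P., 2004. Some results on the parametrization of complex Hadamard matrices. J. Phys. A 37, 5355–5374.

Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348–1360.

Guédon, O., Mendelson, S., Pajor, A., Tomczak-Jaegermann, N., 2008. Majorizing measures and proportional subsets of bounded orthonormal systems. Rev. Mat. Iberoam. 24, 1075–1095.

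Haviv, I., Regev, O., 2017. The restricted isometry property of subsampled Fourier matrices. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2169. Springer, pp. 163–179.

Kashin, B.S., 1977. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41, 334–351.

Li, R., Lin, D.K.J., 2002. Data analysis in supersaturated designs. Statist. Probab. Lett. 59, 135–144.

Lin, D.K.J., 1993. A new class of supersaturated designs. Technometrics 35, 28–31.

Nguyen, N.K., 1996. An algorithmic approach to constructing supersaturated designs. Technometrics 38, 69–73.

Rudelson, M., Vershynin, R., 2008. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. 61, 1025–1045.

Talagrand, M., 1995. Sections of smooth convex bodies via majorizing measures. Acta Math. 175, 273–300.

Tang, B., Wu, C.F.J., 1997. A method for constructing supersaturated designs and its $Es^2$ optimality. Canad. J. Statist. 25, 191–201.

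van Handel, R., 2018. Chaining, interpolation and convexity II: the contraction principle. Ann. Probab. 46, 1764–1805.

Zhang, C.-H., Zhang, T., 2012. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist. Sci. 27, 576–593.
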